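\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Cn}{Cn}
\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\Log}{Log}
\newcommand{\MCL}{\ensuremath{\mathsf{MCL}}}
\newcommand{\CL}{\ensuremath{\mathsf{CL}}}
\newcommand{\Ser}{\ensuremath{\mathsf{Ser}}}
\newcommand{\IA}{\ensuremath{\mathsf{IA}}}
\newcommand{\Det}{\ensuremath{\mathsf{Det}}}
\newcommand{\oo}{\mathsf{o}}
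\newcommand{\Cser}{C_{\mathrm{ser}}}
\newcommand{\lattice}{\mathscr L_N}
\newcommand{\ts}[1]{[\![#1]\!]}

\title[Short proofs for the lattice of coalition logics]{Coatoms and Compact Meets of Coalition Logics:\\ Short Proofs from Cyclic Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $N$ be a finite set of at least two agents, and let $\lattice$ be the lattice of structural logics between minimal coalition logic (\MCL) and classical coalition logic (\CL). Wang and Dou proved three theorems about $\lattice$. It has infinitely many serial coatoms of each of the three possible types, with finite critical algebras as witnesses. It has one nonserial coatom, which splits it. The meet of two of its eight basic logics is compact exactly when they are comparable, and otherwise has no axiomatization of bounded modal depth. We give short, self-contained proofs of all three. The main observation is that an axiom which can fail at only one state of a cyclic frame defines every state whenever it does fail. One substitution then proves maximality. The proofs use no variety duality, J\'onsson's lemma, unfolding or completeness theorem. The same observation, applied to infinite frames, shows that each serial type contains continuum many coatoms.
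\end{abstract}

\maketitle

\section{Introduction}

Coalition logic describes what groups of agents can guarantee by acting together. The classical system \CL\ is due to Pauly \cite{Pauly2002}. Li and Ju \cite{LiJu2025} obtained the minimal system \MCL\ by dropping three of its assumptions: seriality (\Ser), independence of agents (\IA) and determinism (\Det). Restoring a subset $\Sigma$ of them gives one of eight basic logics $B_\Sigma$ \cite{LiJu2026}. For a finite set $N$ of at least two agents, Wang and Dou \cite{WangDou2026} studied the lattice $\lattice$ of all logics between \MCL\ and \CL\ that are \emph{structural}, meaning closed under the rules of \MCL. This paper gives simpler proofs of their three main theorems.

The first two theorems concern \emph{coatoms}, the maximal members of $\lattice\setminus\{\CL\}$. A coatom containing \Ser\ omits \IA, \Det, or both. Each of these types has infinitely many members witnessed by finite critical algebras (Theorem~\ref{thm:families}). Exactly one coatom omits \Ser, and it contains every member of $\lattice$ that omits \Ser\ (Theorem~\ref{thm:splitting}).

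The proof of the first theorem in \cite{WangDou2026} translates logics into varieties. It derives a criterion for covers from subdirect decomposition and J\'onsson's lemma, and checks the criterion for three games on cycles of prime length, each defective at every state. We put each defect at a \emph{single} state of a cycle $F$ of arbitrary length. If an axiom $\beta$ of \CL\ is false somewhere, then $\neg\beta$ defines that state, and the other states are defined by walking backwards. Hence any formula $\theta$ refuted on $F$ has a substitution instance $\theta'$ such that
\[
\Box^k\theta'\to\beta\ \in\ \CL\cap\Log(F)
\]
for some $k$, where $\Box$ means ``at all successors''. Adding $\theta$ to $\CL\cap\Log(F)$ therefore yields every axiom of \CL, which is maximality.

The third theorem concerns \emph{compact meets}. The logic $B_\Sigma\cap B_\Theta$ is compact if and only if $\Sigma$ and $\Theta$ are comparable, and otherwise no set of formulas of bounded depth axiomatizes it (Theorem~\ref{thm:meet}). Here we keep Wang and Dou's idea of placing two defects far apart, and shorten its verification. On a cycle with two opposite defects, one argument covers all states and all pairs of schemes, so neither history unfoldings nor generated subframes are needed.

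Several other ingredients come from earlier work. From \cite{WangDou2026} we take the form $\CL\cap\Log(F)$ of the coatoms, the use of cycles, the three local defects, the separating formula in Section~\ref{sec:meets}, and the outline of Section~\ref{sec:splitting}. In that section a propositional argument replaces their appeals to the completeness of \MCL. Naming the points of a finite structure and substituting the names into a refuted formula is the method of Jankov \cite{Jankov1963} and Fine \cite{Fine1974}. Frames with definable points also underlie Blok's continua of lower covers of normal modal logics; see \cite{Blok1980} and \cite[Chapter~10]{CZ1997}. Disjunctions of boxed axioms in disjoint variables are the standard description of meets of normal logics \cite[Chapter~4]{CZ1997}. What we add is a choice of frames on which the failed axiom itself supplies the names.

Section~\ref{sec:sem} fixes notation, and Section~\ref{sec:words} introduces the frames. Sections~\ref{sec:coatoms}--\ref{sec:meets} prove the three theorems, without assuming any result of \cite{WangDou2026}. Section~\ref{sec:scope} is not needed for those proofs. It applies the method to the original prime-indexed games, and it answers the cardinality question in \cite[Problem~7.2]{WangDou2026}.

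\section{Language and game semantics}\label{sec:sem}

Throughout, $N$ is finite and $a,b\in N$ are distinct agents. Formulas are built from countably many variables and $\top,\bot$, using Boolean connectives and a modality $[C]$ for each $C\subseteq N$. The \emph{depth} of a formula is the maximal nesting of modalities in it.

\begin{definition}
A \emph{logic} is a set of formulas that contains the tautologies and all instances of
\begin{align*}
&[\varnothing](\varphi\to\psi)\to([C]\varphi\to[C]\psi), \tag{MG}\\
&[C]\varphi\to[D]\varphi\qquad(C\subseteq D), \tag{MC}\\
&\neg[C]\bot, \tag{Live}
\end{align*}
and is closed under modus ponens (MP), uniform substitution (US) and conditional necessitation (CN): from $\varphi$ infer $[C]\psi\to[\varnothing]\varphi$. The least logic containing $\Gamma$ is $\Cn(\Gamma)$. The three \emph{strategic schemes} are
\begin{align*}
&[C]\top, \tag{\Ser}\\
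&([C]\varphi\wedge[D]\psi)\to[C\cup D](\varphi\wedge\psi)\qquad(C\cap D=\varnothing), \tag{\IA}\\
&[C](\varphi\vee\psi)\to([C]\varphi\vee[N]\psi). \tag{\Det}
\end{align*}
For $\Sigma\subseteq\{\Ser,\IA,\Det\}$, let $B_\Sigma$ be the least logic containing all instances of the schemes in $\Sigma$. Put $\MCL=B_\varnothing$ and $\CL=B_{\{\Ser,\IA,\Det\}}$. The logics contained in \CL\ form the lattice $\lattice$.
\end{definition}

The meet of two logics is their intersection, and joins are $\Cn$-closures of unions. A logic is \emph{finitely axiomatizable} if it is $\Cn(\Gamma)$ for a finite $\Gamma$. Every $B_\Sigma$ is finitely axiomatizable, by US and the finiteness of $N$. We abbreviate
\[
e:=[\varnothing]\top,\qquad \Box\varphi:=e\to[\varnothing]\varphi,\qquad \Diamond\varphi:=\neg\Box\neg\varphi.
\]
By CN, a logic containing $\varphi$ contains $\Box\varphi$. Applying CN to $\top$, and using MC, we also get
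\begin{equation}\label{eq:e}
[C]\psi\to e\ \in\MCL,\qquad e\to[C]\top\ \in\MCL.
\end{equation}
So a logic contains \Ser\ if and only if it contains $e$.

A \emph{frame} $F$ \cite{LiJu2025} consists of nonempty sets $W$ of states and $U$ of actions, with an outcome set $O_s(\pi)\subseteq W$ for each $s\in W$ and each full profile $\pi\in U^N$. The \emph{outcomes} at $s$ of a $C$-profile $\sigma\in U^C$ are the outcomes of the full profiles extending it. We call $\sigma$ \emph{available} if it has an outcome. A \emph{successor} of $s$ is an outcome at $s$ of some profile.

A valuation $V$ assigns a subset of $W$ to each variable, and $\ts\varphi$ denotes the resulting truth set of $\varphi$. A profile \emph{guarantees} $\varphi$ if it is available and all its outcomes lie in $\ts\varphi$. The formula $[C]\varphi$ is true at $s$ if some $C$-profile guarantees $\varphi$ at $s$. Thus $e$ says that there is a successor, $\Box\varphi$ that all successors satisfy $\varphi$, and $\Diamond\varphi$ that some successor does. Let $\Log(F)$ be the set of formulas \emph{valid} on $F$, that is, true at all states under all valuations.

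\begin{lemma}[Soundness]\label{lem:sound}
For every frame $F$, the set $\Log(F)$ is a logic.
\end{lemma}
\begin{proof}
MG holds because all outcomes are successors, and Live because an available profile has an outcome. MC holds because an available $C$-profile extends to an available $D$-profile, which has no new outcomes. Closure under MP is clear. Substituting formulas for variables has the same effect as assigning their truth sets to those variables, which gives US. If $\varphi$ is valid and $[C]\psi$ holds at $s$, then $s$ has successors and they all satisfy $\varphi$, which gives CN.
\end{proof}

\section{Word frames and local defects}\label{sec:words}

We describe a frame by a cyclic word whose letters say which scheme fails at each state. The letter $\oo$ means that none does.

\begin{construction}[Word frames]
Let $w=w_0\cdots w_{\ell-1}$, with $\ell\ge2$, be a word in the letters $\oo,\Ser,\IA,\Det$. The frame $F_w$ has states $W=\mathbb Z/\ell\mathbb Z$ and actions $0,1$. Write $\mathbf 0,\mathbf 1$ for the two constant full profiles. All other full profiles are unavailable, and
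\[
\begin{array}{c|cccc}
w_s&\oo&\Ser&\IA&\Det\\\hline
O_s(\mathbf 0)&\varnothing&\varnothing&\{s\}&\varnothing\\
O_s(\mathbf 1)&\{s+1\}&\varnothing&\{s+1\}&\{s,s+1\}.
\end{array}
\]
\end{construction}

Fix one instance of each strategic scheme: $\beta_\Ser:=e$ and
\[
\beta_\IA:=([\{a\}]p\wedge[\{b\}]q)\to[\{a,b\}](p\wedge q),\qquad
\beta_\Det:=[N](p\vee q)\to([N]p\vee[N]q).
\]

\begin{lemma}[Location of defects]\label{lem:defects}
Let $P$ be a strategic scheme and $s$ a state of $F_w$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $w_s\ne P$, every instance of $P$ is true at $s$ under every valuation.
\item If $w_s=P$, then $\beta_P$ is false at $s$ when $V(p)=\{s\}$ and $V(q)=\{s+1\}$.
\end{enumerate}
Hence $F_w$ validates $B_\Sigma$ if and only if no letter of $w$ belongs to $\Sigma$.
\end{lemma}
\begin{proof}
(i) If $w_s\ne\Ser$, then $\mathbf 1$ is available, so $[C]\top$ holds. If $w_s\ne\IA$, no full profile other than $\mathbf 1$ is available. Then $[C]\varphi$ says that $\varnothing\ne O_s(\mathbf 1)\subseteq\ts\varphi$, whatever $C$ is, and \IA\ follows. If $w_s\ne\Det$, each available full profile has one outcome. A $C$-profile that guarantees $\varphi\vee\psi$ but not $\varphi$ has an outcome satisfying $\psi$, and a full profile with that outcome guarantees $\psi$.

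(ii) For \Ser, there is no successor. For \IA, agent $a$ guarantees $p$ by playing $0$ and agent $b$ guarantees $q$ by playing $1$, while $p\wedge q$ is true nowhere. For \Det, the only available full profile guarantees $p\vee q$ but neither disjunct.

The last assertion now follows from Lemma~\ref{lem:sound}.
\end{proof}

Call $w$ \emph{admissible} if it does not contain \Ser, contains at least one of \IA\ and \Det, and contains neither of them twice.

\begin{lemma}[A false axiom defines every set]\label{lem:names}
Let $w$ be admissible, and let $\beta$ be an instance of a scheme occurring in $w$. For each $X\subseteq W$ there is a formula $\nu_X$ such that $\ts{\nu_X}=X$ under every valuation that falsifies $\beta$ somewhere in $F_w$.
\end{lemma}
\begin{proof}
The scheme occurs at just one position $s$. Under any such valuation, $\neg\beta$ is true exactly at $s$, by Lemma~\ref{lem:defects}(i). If $\nu$ is true exactly at $t$, then $\Diamond\nu\wedge\neg\nu$ is true exactly at $t-1$, since $t-1$ is the one state other than $t$ that has $t$ as a successor. Going round the cycle defines all singletons, and disjunctions define all subsets.
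\end{proof}

\section{Serial coatoms and their critical algebras}\label{sec:coatoms}

For an admissible word $w$, put $K_w:=\CL\cap\Log(F_w)$. By Lemma~\ref{lem:defects}, this logic contains exactly those strategic schemes that do not occur in $w$. In particular, $K_w\ne\CL$.

\begin{proposition}\label{prop:coatom}
For every admissible $w$, the logic $K_w$ is a coatom of $\lattice$.
\end{proposition}
\begin{proof}
Let $L$ be a logic with $K_w\subsetneq L\subseteq\CL$. Some $\theta\in L$ is then false at a state $t$ of $F_w$ under a valuation $V_0$. We show that $L$ contains every instance $\beta$ of every strategic scheme $P$.

If $P$ does not occur in $w$, then $\beta\in K_w$. Otherwise let $w_s=P$, and choose $k\ge0$ with $s+k=t$ in $W$. Obtain $\theta'$ from $\theta$ by replacing each variable $x$ with the formula $\nu_{V_0(x)}$ that Lemma~\ref{lem:names} provides for $\beta$. Then $\Box^k\theta'\in L$. A valuation that falsifies $\beta$ does so only at $s$. It makes $\theta'$ false at $t$, and hence $\Box^k\theta'$ false at $s$. Therefore
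\[
\Box^k\theta'\to\beta
\]
is valid on $F_w$. This implication also lies in \CL, because $\beta$ does. So it belongs to $K_w\subseteq L$, and MP gives $\beta\in L$.
\end{proof}

The theorem of Wang and Dou also provides algebraic witnesses, and these come from the same lemma. The \emph{complex algebra} $\mathbf A_w$ is the Boolean algebra $\mathcal P(W)$ with the operations $\ts p\mapsto\ts{[C]p}$ of $F_w$. Its theory $\Th(\mathbf A_w)$, the set of formulas that always take the top value, is $\Log(F_w)$. A finite algebra $\mathbf A$ validating \MCL\ is \emph{critical} if it refutes a strategic scheme while all its proper subalgebras and proper quotients validate the three schemes. It is then called a \emph{witness} for $\CL\cap\Th(\mathbf A)$.

\begin{proposition}\label{prop:critical}
For every admissible $w$, the algebra $\mathbf A_w$ is simple and is a critical witness for $K_w$.
\end{proposition}
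\begin{proof}
It refutes the schemes occurring in $w$. If a valuation into a subalgebra falsifies an instance of a strategic scheme, then by Lemma~\ref{lem:names} that subalgebra contains every $X\subseteq W$, so it is not proper. A congruence that identifies two distinct sets identifies their symmetric difference $X\ne\varnothing$ with $\varnothing$. Since $\Diamond\varnothing=\varnothing$, it also identifies $W=X\cup\Diamond X\cup\dots\cup\Diamond^{\ell-1}X$ with $\varnothing$. So every proper quotient is trivial.
\end{proof}

\begin{theorem}[Serial coatoms; {\cite[Theorem~4.9]{WangDou2026}}]\label{thm:families}
Let $N$ be finite with $|N|\ge2$. Every coatom of $\lattice$ containing \Ser\ has exactly one of the following types:
\begin{enumerate}[label=\textup{(\roman*)}]
\item it contains \Det\ but not \IA;
\item it contains \IA\ but not \Det;
\item it contains neither.
\end{enumerate}
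Each type has infinitely many coatoms with finite simple critical witnesses.
\end{theorem}
\begin{proof}
No coatom contains all three schemes, which gives the trichotomy. For $n\ge1$, consider the admissible words
\[
\IA\,\oo^{n},\qquad \Det\,\oo^{n},\qquad \IA\,\Det\,\oo^{n-1}
\]
of length $n+1$. By Propositions~\ref{prop:coatom} and~\ref{prop:critical}, they give coatoms of types (i), (ii) and (iii) respectively, with the required witnesses.

It remains to recover $n$ from the coatom. Fix one of the three families, let $P$ be the first letter of its words, and let $w$ be its $n$th word. For a variable $r\ne p,q$, put
\[
\delta_m:=\beta_P\vee(\Box^m r\to\Box^{m+1}r)\ \in\CL.
\]
In $F_w$, the formula $\beta_P$ can be falsified at $0$ and nowhere else. As $0$ is its own successor, the states reachable from it in exactly $m$ steps are $0,\dots,\min(m,n)$. Hence $\delta_m\in K_w$ if and only if $m\ge n$.
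\end{proof}

\section{The nonserial coatom and its splitting}\label{sec:splitting}

Let $\Cser$ be the least logic containing \IA, \Det\ and $\Box e$. It belongs to $\lattice$, because $e\in\CL$ gives $\Box e\in\CL$.

\begin{theorem}[The nonserial coatom; {\cite[Theorem~5.1]{WangDou2026}}]\label{thm:splitting}
Let $N$ be finite with $|N|\ge2$. For all $L\in\lattice$,
\[
L\subseteq\Cser\quad\Longleftrightarrow\quad e\notin L.
\]
Moreover, $\Cser$ is a coatom, and every other coatom contains \Ser.
\end{theorem}
\begin{proof}
On a frame with no available profile, every $[C]\psi$ is false. Such a frame validates \IA, \Det\ and $\Box e$ but not $e$. So $e\notin\Cser$, which proves the forward implication. For the converse, let $e\notin L$ and $\varphi\in L$. It suffices to show that $\Cser$ contains both $e\to\varphi$ and $\neg e\to\varphi$.

The set $T=\{\chi:e\to\chi\in\Cser\}$ contains $\Cser$, and it contains \Ser\ by \eqref{eq:e}. It is closed under MP, and under US because $e$ has no variables. If $\chi\in T$, then CN gives $e\to[\varnothing](e\to\chi)\in\Cser$. Together with MG and the axiom $e\to[\varnothing]e$, this yields $[\varnothing]\chi\in T$. So $T$ is closed under CN as well. Hence $\CL\subseteq T$, and $e\to\varphi\in\Cser$.

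Let $\varphi^0$ be the propositional formula obtained from $\varphi$ by replacing each outermost subformula $[C]\psi$ with $\bot$. By \eqref{eq:e}, \MCL\ contains $\neg e\to(\varphi\leftrightarrow\varphi^0)$, so $\neg e\to\varphi^0\in L$. If $\varphi^0$ were not a tautology, substituting constants that falsify it would give $e\in L$. So $\varphi^0$ is a tautology, and $\neg e\to\varphi\in\MCL\subseteq\Cser$.

By the equivalence just proved, a member of $\lattice$ strictly above $\Cser$ contains \Ser\ and so equals \CL. Thus $\Cser$ is a coatom. A coatom omitting \Ser\ lies below $\Cser$ and so equals it.
\end{proof}

\section{Compact meets of the basic logics}\label{sec:meets}

Let $B\in\lattice$ be finitely axiomatizable, for instance $B=\MCL$. Derivations are finite, so $\Cn(B\cup\Gamma)$ is compact in the interval $[B,\CL]$ for every finite $\Gamma\subseteq\CL$. Every member of the interval is a directed union of such logics. It follows that $[B,\CL]$ is an algebraic lattice whose compact elements are exactly its finitely axiomatizable members.

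\begin{lemma}[Locality]\label{lem:local}
Let $w,w'$ be words of the same length that agree at the $d$ positions $s,\dots,s+d-1$. Under a common valuation, each formula of depth at most $d$ has the same truth value at $s$ in $F_w$ and in $F_{w'}$.
\end{lemma}
\begin{proof}
Use induction on the formula, for all $s$ and $d$ at once. Only the case $[C]\psi$ needs comment, and there $d\ge1$. Its value at $s$ is determined by the letter $w_s=w'_s$ and the values of $\psi$ at $s$ and $s+1$. The induction hypothesis applies at both states with $d-1$ in place of $d$.
\end{proof}

\begin{theorem}[Compact meets; {\cite[Theorem~6.4 and Corollary~6.5]{WangDou2026}}]\label{thm:meet}
Let $N$ be finite with $|N|\ge2$, and let $\Sigma,\Theta\subseteq\{\Ser,\IA,\Det\}$. Then $M=B_\Sigma\cap B_\Theta$ is compact in $\lattice$ if and only if $\Sigma\subseteq\Theta$ or $\Theta\subseteq\Sigma$. If neither inclusion holds, then $M\ne\Cn(\Gamma)$ for every set $\Gamma$ of formulas of bounded depth.
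\end{theorem}
\begin{proof}
In the comparable case $M$ is a basic logic, hence compact. Otherwise choose $P\in\Sigma\setminus\Theta$ and $Q\in\Theta\setminus\Sigma$. Since $P\ne Q$, we may assume by symmetry that $Q\ne\Ser$. Let $\Gamma\subseteq M$ consist of formulas of depth at most $d$, and put
\[
w=Q\,\oo^{d}\,P\,\oo^{d}.
\]

For any state $s$, the positions $s,\dots,s+d-1$ miss at least one of the letters $P,Q$. Overwrite a missed letter with $\oo$. The resulting word $w'$ has no letter in $\Sigma$ or no letter in $\Theta$, so $F_{w'}$ validates $M$ by Lemma~\ref{lem:defects}. By Lemma~\ref{lem:local}, all of $\Gamma$ is true at $s$ in $F_w$ under every valuation. As $s$ was arbitrary, $\Cn(\Gamma)\subseteq\Log(F_w)$.

Now let $\beta'_P$ be $\beta_P$ with its variables renamed apart from $p,q$, and put
\[
\gamma:=\beta_Q\vee\Box^{d+1}\beta'_P.
\]
The first disjunct lies in $B_\Theta$ and the second in $B_\Sigma$, so $\gamma\in M$. By Lemma~\ref{lem:defects}(ii), a single valuation on $F_w$ falsifies $\beta_Q$ at $0$ and $\beta'_P$ at $d+1$. Since $Q\ne\Ser$, the states $0,1,\dots,d+1$ form a path of successors, so $\gamma$ is false at $0$. Thus $\gamma\in M\setminus\Cn(\Gamma)$. In particular, no finite set axiomatizes $M$, and $M$ is not compact.
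\end{proof}

An algebraic lattice is \emph{coherent} if its top is compact and the meet of any two compact elements is compact.

\begin{corollary}[Non-coherence; {\cite[Corollary~6.7]{WangDou2026}}]
If $\Delta$ contains at most one strategic scheme, then $[B_\Delta,\CL]$ is algebraic but not coherent. This includes $\lattice$ itself.
\end{corollary}
\begin{proof}
Take distinct strategic schemes $P,Q\notin\Delta$. The logics $B_{\Delta\cup\{P\}}$ and $B_{\Delta\cup\{Q\}}$ lie in the interval and are finitely axiomatizable. By Theorem~\ref{thm:meet}, their meet is not.
\end{proof}

\section{Scope of the method and further problems}\label{sec:scope}

The three theorems are now proved. The coatoms in Theorem~\ref{thm:families} come from different games than those of Wang and Dou, but substitution handles their games too.

\begin{remark}[The prime-indexed games]
Each game $F$ in \cite[Section~4]{WangDou2026} has state set $\mathbb Z/\ell\mathbb Z$ with $\ell$ prime, and validates \Ser\ but not \CL. For a suitable coalition $C$, the formula $[C]\varphi$ holds at $s$ exactly when $\varphi$ holds at $s+1$. These properties alone make $\CL\cap\Log(F)$ a coatom.

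To see this, take $L$, $\theta$ and $\beta$ as in Proposition~\ref{prop:coatom}, and suppose that $V$ falsifies $\beta$ at $s$. Some variable of $\beta$ has a value $X\ne\varnothing,W$. Otherwise all modalities would act as the identity on the values of its subformulas, and $\beta$ would be true. As $\ell$ is prime, no nonzero translation fixes $X$, so the translates of $X$ separate the states. Every set of states is therefore defined under $V$ by a formula in the variables of $\beta$. As before, we obtain a formula $\Box^k\theta'\in L$ in these variables that is false at $s$ under $V$. There are finitely many states and finitely many valuations of these variables. The conjunction of the resulting formulas thus lies in $L$ and implies $\beta$ on $F$, so $\beta\in L$.
\end{remark}

A single defective state can also define the states of an infinite frame. This determines the number of coatoms, though without finite witnesses.

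\begin{proposition}\label{prop:continuum}
Let $N$ be finite with $|N|\ge2$. Each of the three types in Theorem~\ref{thm:families} contains exactly $2^{\aleph_0}$ coatoms.
\end{proposition}
\begin{proof}
The language is countable, which gives the upper bound. Fix a type. For $A\subseteq\{1,2,\dots\}$, define a frame $G_A$ whose states and actions are the natural numbers. At a state $k\ge1$, every full profile has a single outcome. It is $k$ if $k\in A$ and $a$ plays $0$, and $k-1$ otherwise. All three schemes hold at $k$. For \Ser\ and \Det\ argue as in Lemma~\ref{lem:defects}; for \IA, the union of the two given profiles is available and guarantees both formulas.

At state $0$, partition $\mathbb N$ into singletons for type (i), into one block for type (ii), and into $\{0,1\}$ and singletons for type (iii). Make each block the outcome set of its own constant profile, and leave all other full profiles unavailable. The arguments of Lemma~\ref{lem:defects} show that the schemes required by the type hold at $0$. For each omitted scheme $P$, the formula $\beta_P$ is false at $0$ for suitable finite or cofinite values of $p,q$. For \IA\ take $\{2\}$ and $\{3\}$, and for \Det\ take $\{0\}$ and the rest of its block.

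Put $L_A=\CL\cap\Log(G_A)$. Let $\beta$ be any instance of a strategic scheme, and define
\[
\nu_0:=\neg\beta,\qquad \nu_{k+1}:=\Diamond\nu_k\wedge\neg\nu_k\wedge\beta.
\]
Under a valuation on $G_A$ that falsifies $\beta$, necessarily at $0$, each $\nu_k$ is true exactly at $k$. This has two consequences.

First, let $P$ be an omitted scheme. Substituting Boolean combinations of the $\nu_k$ into $\beta_P$ gives an instance $\beta'$ of $P$ with $\beta'\to\beta\in L_A$. As $\beta$ is arbitrary, $L_A$ and $P$ together generate \CL. So every coatom above $L_A$ has the chosen type.

Second, let $k\in A\setminus A'$ and $\chi=\Diamond(\nu_k\wedge\Diamond\nu_k)$. Then $\beta\vee\chi\in L_A$ and $\beta\vee\neg\chi\in L_{A'}$. Hence $L_A$ and $L_{A'}$ together generate \CL, and no coatom contains both.

Since \CL\ is finitely axiomatizable and $L_A\ne\CL$, Zorn's lemma gives a coatom above each $L_A$. These $2^{\aleph_0}$ coatoms are distinct and have the chosen type.
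\end{proof}

We do not address the remaining questions of \cite[Section~7]{WangDou2026}. The last proof raises one more, since Zorn's lemma does not supply a frame for the coatom it produces.

\begin{problem}[Frames for coatoms]
Is every coatom of $\lattice$ equal to $\CL\cap\Log(F)$ for some frame $F$?
\end{problem}

\end{document}
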